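\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbS}{\mathbb{S}}

\begin{document}

\title[Identifiability of Linear Latent Structure Models]
      {Linear Latent Structure Models:
       Identifiability without Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Kovtun, Akushevich, Manton and
Tolley that linear latent structure (LLS) models of moderate dimension
are almost surely identifiable. The original argument restores the
unobserved entries of a covariance matrix. Here one identity shows
directly that a linear relation among a few coordinates, if valid in a
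competing model, is valid in the true one. Such relations determine the
supporting subspace.

The substitution behind this identity also identifies the conditional
moments, up to the highest possible order. The exceptional set is
explicit and depends on the supporting subspace alone.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

We give a short proof of the identifiability theorem of Linear Latent
Structure (LLS) analysis. An LLS model describes $J$ categorical
measurements, with $L_1,\dots,L_J$ outcomes, by a mixture of independent
distributions lying in a $K$-dimensional linear subspace.
\citet[Theorem 4.4]{Kovtun:2005} showed that the model is almost surely
identifiable when
\begin{equation}
\label{eq:Bound}
K \le \frac{|L|-J}{2}-\max_j L_j+\frac52 ,
\qquad\text{where } |L|=L_1+\dots+L_J .
\end{equation}

Their proof, given in outline, works with the covariance matrix of the
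mixing distribution, whose diagonal blocks are unobserved. It restores
each missing entry from a nondegenerate minor, and then obtains the
subspace from the mean and the eigenvectors. The Cayley parametrization
of orthogonal matrices is used to show that the minors are almost surely
nondegenerate. The restoration step is a block version of the argument of
\citet[Theorem 5.1]{Anderson:1956} in factor analysis, which is the
simplest earlier route to the result that we know.

Our proof restores nothing. Let $\mu$ be the true mixing distribution,
and let $\mu'$ be a competitor with the same observed distribution.
Suppose an affine function $f$ involves only a few measurements and
vanishes on the support of $\mu'$. On the support of $\mu$, rewrite $f$
as an affine function $h$ involving only the \emph{other} measurements.
The integral of $fh$ is then observable, so
\[
\int f^2\,d\mu=\int fh\,d\mu=\int fh\,d\mu'=0 .
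\]
Thus $f$ vanishes on the support of $\mu$ too. There are enough such
functions to determine the subspace.

The ingredients have precedents. Using the remaining variables to find a
linear relation among a few is the idea of instrumental-variable
estimation in factor analysis \citep{Madansky:1964,Hagglund:1982}, and
this is the work closest to ours in method. For identification of factor
models with dependent errors, see also \citet{Williams:2018}.
\citet{Pimentel:2014} study the recovery of an $m$-dimensional subspace
from relations among $m+1$ coordinates at a time; we use the pattern of
their Example 2. The count of coordinates in lemma \ref{th:Subspace} is
that of \citet{Kovtun:2005}, and the recursion in lemma \ref{th:Moments}
is a solved form of equation (29) of \citet{Kovtun:2004}. Our contribution
is the direct comparison of two models by the identity above, together
with the exact range of the recursion. The proofs use no result of these
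papers.

Section \ref{sec:Models} fixes notation and the meaning of ``almost
surely.'' Section \ref{sec:Identifiability} contains the whole proof.
Section \ref{sec:Limits}, which the proof does not need, shows that the
range of conditional moments cannot be enlarged. Section
\ref{sec:Discussion} compares the argument with the earlier ones.

\section{LLS models}
\label{sec:Models}

Let $X_j$ take values in $\{1,\dots,L_j\}$, with $L_j\ge2$, for
$j=1,\dots,J$. An independent distribution of $X=(X_1,\dots,X_J)$ is a
point of
\[
\mbS^L=\Big\{\beta\in\mbR^{|L|} : \beta_{jl}\ge0,\
       \textstyle\sum_l\beta_{jl}=1 \text{ for each } j\Big\}.
\]
A \emph{response pattern} is an integer vector $\ell$ with
$0\le\ell_j\le L_j$. The event $X=\ell$ means that $X_j=\ell_j$ whenever
$\ell_j\ne0$. Put $\pi_\ell(\beta)=\prod_{j:\,\ell_j\ne0}\beta_{j\ell_j}$.
A \emph{$K$-dimensional LLS model} is a probability measure $\mu$ on
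$\mbS^L$, the \emph{mixing distribution}, subject to two assumptions.
\begin{enumerate}
\item[(G1)] \emph{For each pattern $\ell$, the event $X=\ell$ has
  probability $M_\ell=\int\pi_\ell\,d\mu$.}
\item[(G2)] \emph{The support of $\mu$ spans a linear subspace
  $Q\subseteq\mbR^{|L|}$ of dimension $K$.}
\end{enumerate}
Thus $Q$ is the smallest supporting subspace, as in
\citet[section 4]{Kovtun:2004}.

Two models are \emph{equivalent} if they have the same values $M_\ell$.
A parameter of a $K$-dimensional model is \emph{identifiable} if it is the
same in all equivalent models of dimension at most $K$. The parameters of
LLS analysis are the subspace $Q$ and the conditional moments
\begin{equation}
\label{eq:CondMoments}
g^v_\ell=\Expec\big(g_1^{v_1}\cdots g_K^{v_K}\mid X=\ell\big)
 =\frac1{M_\ell}\int g_1^{v_1}\cdots g_K^{v_K}\,\pi_\ell\,d\mu
 \qquad (M_\ell>0).
\end{equation}
Here $g_1,\dots,g_K$ are the coordinates of $\beta$ in a chosen basis of
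$Q$. The \emph{order} of the moment is $|v|=v_1+\dots+v_K$.

We drop the redundant coordinates $\beta_{jL_j}$ and list the others,
measurement by measurement, as $x_1,\dots,x_n$. The coordinates of one
measurement form a \emph{block}. With
\[
n=|L|-J,\qquad m=K-1,\qquad p=\max_j L_j-1,
\]
each block has at most $p$ coordinates, and (\ref{eq:Bound}) becomes
\begin{equation}
\label{eq:Count}
n\ge 2m+2p-1 .
\end{equation}
The \emph{supporting plane} $P$ is the affine hull of the support of
$\mu$. It is the section of $Q$ by the hyperplane $\sum_l\beta_{1l}=1$, so
it has dimension $m$ and spans $Q$. We regard it as a plane in $\mbR^n$.
An affine function that vanishes $\mu$-almost everywhere vanishes on $P$.

It remains to define ``almost surely.'' Every $m$-dimensional plane in
$\mbR^n$ is a graph $\{(y,Ay+b)\}$ over some $m$ of the coordinates,
denoted $y$. With those coordinates listed first, the covariance matrix of
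$\mu$ is
\begin{equation}
\label{eq:Chart}
U\Sigma U^T,\qquad U=\begin{pmatrix}I_m\\ A\end{pmatrix},
\end{equation}
where $\Sigma$, the covariance matrix of $y$, is positive definite. The
finitely many choices of $y$ give charts $(A,\Sigma)$ covering the
manifold of covariance matrices of rank $m$. A subset of this manifold is
\emph{null} if it has Lebesgue measure zero in each chart. A property
holds \emph{almost surely} if the covariance matrices of the models
violating it lie in a null set.

\begin{remark}
Such a property holds $\nu$-almost everywhere for every measure $\nu$ on
models whose image under the covariance map is absolutely continuous.
This is the formulation of \citet[Corollary 4.2]{Kovtun:2005}. Their
parametrization of the manifold is a submersion wherever the nonzero
eigenvalues are distinct, so our null sets are also null in their
parameters.
\end{remark}

\section{Identifiability of LLS models}
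\label{sec:Identifiability}

We say that $P$ is in \emph{general position} if any $m$ of
$x_1,\dots,x_n$ form a coordinate system on $P$. Every affine function on
$P$ can then be written, in exactly one way, as an affine function of any
$m$ prescribed coordinates. We begin with the supporting subspace.

\begin{lemma}
\label{th:Subspace}
Assume (\ref{eq:Count}), and let $P$ be in general position. If $\mu'$ is
equivalent to $\mu$ and its supporting plane $P'$ has dimension at most
$m$, then $P'=P$.
\end{lemma}

\begin{proof}
Fix $i>m$. Since $\dim P'\le m$, some nontrivial linear combination $f$ of
the $m+2$ functions $1,x_1,\dots,x_m,x_i$ vanishes on $P'$. The blocks
meeting $x_1,\dots,x_m$ contain at most $m+p-1$ coordinates, and the block
of $x_i$ contains at most $p$. By (\ref{eq:Count}), we can choose $m$
coordinates outside all these blocks. Let $h$ be the affine function of
the chosen coordinates that agrees with $f$ on $P$. As $f$ and $h$ share
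no block, $fh$ is a linear combination of monomials $\pi_\ell$. Therefore
\begin{equation}
\label{eq:Main}
\int f^2\,d\mu=\int fh\,d\mu=\int fh\,d\mu'=0 ,
\end{equation}
and $f$ vanishes on $P$ as well.

Since $x_1,\dots,x_m$ are coordinates on $P$, the function $f$ must
involve $x_i$. So the equation $f=0$ expresses $x_i$ through
$x_1,\dots,x_m$. For $i=m+1,\dots,n$, these equations define an
$m$-dimensional plane containing both $P$ and $P'$. Finally, $\dim P'=m$,
because otherwise $f$ could have been chosen without $x_i$. Hence $P'=P$.
\end{proof}

We turn to conditional moments. Block $j$ is \emph{free} in $\ell$ if
$\ell_j=0$. Call $\ell$ \emph{$r$-admissible} if, whenever fewer than $r$
of its free blocks are discarded, the remaining free blocks contain at
least $m$ coordinates. Every pattern is $0$-admissible.

\begin{lemma}
\label{th:Moments}
Let $\mu$ and $\mu'$ be equivalent models with the same supporting plane
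$P$, in general position. If $\ell$ is $r$-admissible and $f_1,\dots,f_r$
are affine functions on $P$, then
\[
\int f_1\cdots f_r\,\pi_\ell\,d\mu=\int f_1\cdots f_r\,\pi_\ell\,d\mu' .
\]
\end{lemma}

\begin{proof}
For $r=0$ this is equivalence. For $r\ge1$, rewrite $f_r$ on $P$ through
$m$ coordinates from free blocks. Then $f_r\pi_\ell$ becomes a linear
combination of monomials $\pi_{\ell'}$, where $\ell'$ comes from $\ell$ by
filling at most one zero. Each such $\ell'$ is $(r-1)$-admissible, so
induction on $r$ applies.
\end{proof}

The last ingredient is a standard observation.

\begin{lemma}
\label{th:Generic}
The supporting plane is almost surely in general position.
\end{lemma}

\begin{proof}
In a chart (\ref{eq:Chart}), general position means that all $m\times m$
minors of $U$ are nonzero. Up to sign, each of them is $1$ or a minor of
$A$, hence a nonzero polynomial in the entries of $A$. The zeros of
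finitely many nonzero polynomials form a null set.
\end{proof}

Lemma \ref{th:Subspace} identifies $P$, and with it $Q$. The coordinates
$g_k$ are affine functions on $P$, so lemma \ref{th:Moments} applies to
(\ref{eq:CondMoments}). Together with lemma \ref{th:Generic}, this proves

\begin{theorem}
\label{th:Ident}
An LLS model of dimension $K\le\frac{|L|-J}{2}-\max_jL_j+\frac52$ is
almost surely identifiable.

More precisely, its supporting plane is almost surely in general position.
Whenever it is, every equivalent model of dimension at most $K$ has the
same supporting subspace $Q$. In any basis of $Q$, it also has the same
conditional moments $g^v_\ell$, for all $v$ and all $|v|$-admissible
patterns $\ell$ with $M_\ell>0$.
\end{theorem}

\section{Limits of identifiability}
\label{sec:Limits}

Conditional moments are identifiable only for patterns with enough zeros.
For first moments, \citet[section 4]{Kovtun:2005} ask for $K$ coordinates
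in free blocks, where theorem \ref{th:Ident} asks for $K-1$. They do not
spell out the condition for higher moments. We show that admissibility is
the exact condition, so that no stronger reading of their theorem is
possible.

Reordering the outcomes of the measurements is an invertible affine change
of $x$. So $P$ is almost surely in general position for every ordering of
outcomes.

\begin{theorem}
\label{th:Sharp}
Let $P$ be in general position for every ordering of outcomes, and let
$\mu$ have a density on $P$ that is bounded away from zero on some ball.
If $\ell$ is not $r$-admissible, then some $g^v_\ell$ with $|v|=r$ is not
identifiable, even when $Q$ is known.
\end{theorem}

\begin{proof}
Discard fewer than $r$ free blocks so that the remaining free blocks
contain a set $F$ of at most $m-1$ coordinates. The directions in $P$
along which all coordinates in $F$ are constant form a linear space
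$W\ne0$. If $\ell_j\ne0$, general position shows that $\beta_{j\ell_j}$ is
not an affine function of $F$ on $P$, so it varies along some direction in
$W$. Since $W$ is not a finite union of proper subspaces, there is a
nonzero $d\in W$ along which all these $\beta_{j\ell_j}$ vary. In
particular, $M_\ell>0$. Choose $k$ such that $g_k$ varies along $d$.

Let $D$ be $r$ plus the number of nonzero entries of $\ell$. On every line
$x+td$ in $P$, the function $g_k^r\pi_\ell$ is a polynomial in $t$ of
degree $D$, with leading coefficient independent of $x$. Every
$\pi_{\ell'}$ has degree less than $D$, because fewer than $D$ blocks vary
along $d$. Let $\eta_t$ be the uniform distribution on a small fixed ball
of $P$, translated by $td$, and put
\[
\tau=\sum_{t=0}^{D}(-1)^t\binom Dt\eta_t .
\]
Up to sign, integration against $\tau$ averages a $D$-th finite
difference. Hence $\int\pi_{\ell'}\,d\tau=0$ for every $\ell'$, including
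$\ell'=0$, while $\int g_k^r\pi_\ell\,d\tau\ne0$. Choose the small ball
and rescale $d$ so that $\tau$ is carried by the ball in the hypothesis.
For small $\varepsilon>0$, the measure $\mu+\varepsilon\tau$ is then an
equivalent model with the same plane and a different value of
$\Expec(g_k^r\mid X=\ell)$.
\end{proof}

This failure cannot be put into an exceptional set. Indeed, the covariance
matrices of uniform distributions on $m$-dimensional ellipsoids inside
$\mbS^L$ cover a nonempty open subset of the manifold of section
\ref{sec:Models}.

\begin{remark}
For binary measurements, $K\ge2$ and $r\ge1$, a pattern is $r$-admissible
exactly when it has at least $K+r-2$ zeros. The algebra in this case
corresponds to a known link, due to De Boer, Pellikaan and Toh\v{a}neanu,
between products of linear forms and the minimum distance of a code; see
\citet{Garrousian:2015}.
\end{remark}

\section{Discussion}
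\label{sec:Discussion}

The proof by completion passes from the subspace to a covariance matrix,
finds an invertible observed submatrix for each missing entry, solves for
that entry, and passes back from the matrix to the subspace. Identity
(\ref{eq:Main}) replaces all four steps. Both the subspace and the moments
now come from one operation, the rewriting of an affine function through
measurements not yet used. The only condition left is on the plane itself.
Verifying it needs no spectral decomposition, no Cayley parametrization,
and no example of a covariance matrix with nonzero minors. The conclusion
holds for \emph{every} mixing distribution spanning a plane in general
position, and the competitor need not be in general position.

The argument also asks less of the blocks. Inequality (\ref{eq:Count})
served only to find, for each $i>m$, some $m$ coordinates outside the
blocks of $x_1,\dots,x_m,x_i$. Take, for example, one measurement with
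$K\ge3$ outcomes followed by $K$ binary measurements. Then
(\ref{eq:Bound}) fails. So does the block form of the Anderson--Rubin
condition, which needs two disjoint sets of $m$ coordinates outside the
first block, where there are only $m+1$ coordinates. The proof of lemma
\ref{th:Subspace} still works.

Finally, we make the link with instrumental variables explicit. In the
proof of lemma \ref{th:Subspace}, let $w=(1,x_1,\dots,x_m)^T$, and let $z$
consist of $1$ and the $m$ coordinates used in $h$. The equation
$x_i=w^Ta_i$ of the plane satisfies
\[
\Big(\int zw^T d\mu\Big)\,a_i=\int z\,x_i\,d\mu .
\]
All these integrals are among the $M_\ell$. The matrix is invertible,
because $z$ and $w$ list two bases of the same subspace of $L^2(\mu)$.
Replacing the $M_\ell$ by sample frequencies therefore gives a consistent
estimator of $Q$, of the kind studied by \citet{Madansky:1964} and
\citet{Hagglund:1982}.

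\end{document}
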